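# A Resolvent-Free Iterative Method for Equilibrium Problems and Fixed Point Problems, and the Convex Sets on Which Such Methods Exist

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the closed convex subsets $C$ of a real Hilbert space on which the resolvents can be removed from a theorem of Wang, Cho, and Qin without further assumptions on the bifunctions. They are the sets that have a relative algebraic interior point and whose separable subsets remain separable in the norm generated by $C$. On such a set, we solve a Lipschitzian, strongly monotone variational inequality over the common solutions, assumed to exist, of countably many pseudomonotone equilibrium problems and nonexpansive fixed point problems. The bifunctions are only upper hemicontinuous in the first variable and convex and lower semicontinuous in the second. The iteration uses one approximate subgradient per step, stores all earlier ones, and converges strongly. On every other set, each deterministic or randomized method that reads finitely many functions $\Phi(x,\cdot)$ per step fails, with probability as close to one as desired, for some monotone bifunction $\Phi$ with a unique solution. An application to multiobjective fractional optimization is given.

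## 1. Introduction

Throughout, $H$ is a real Hilbert space, not necessarily separable, and $C\subset H$ is nonempty, closed, and convex. Given $\Phi:C\times C\to\mathbb R$, the equilibrium problem asks for a point $x\in C$ with

$$\Phi(x,y)\ge0,\quad\forall y\in C.\tag{1.1}$$

We write $\mathrm{EP}(\Phi)$ for its solution set. The customary hypotheses, taken from [1, 2], are that for all $x,y,z\in C$:

(A1) $\Phi(x,x)=0$;

(A2) $\Phi(x,y)+\Phi(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}\Phi(tz+(1-t)x,y)\le\Phi(x,y)$;

(A4) $\Phi(x,\cdot)$ is convex and lower semicontinuous.

We also use pseudomonotonicity, which is weaker than (A2):

(A2′) $\Phi(x,y)\ge0$ implies $\Phi(y,x)\le0$.

Under (A1)–(A4), for $r>0$ and $x\in H$ there is exactly one $z=T_rx\in C$ such that

$$\Phi(z,y)+\frac1r\langle y-z,z-x\rangle\ge0,\quad\forall y\in C.\tag{1.2}$$

The resolvent $T_r$ is firmly nonexpansive and $\mathrm{Fix}(T_r)=\mathrm{EP}(\Phi)$ (see [2]).

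Let $T_1,T_2,\ldots:H\to H$ be nonexpansive, and let $F:H\to H$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone. For a nonempty closed convex set $\Omega$, the problem $\mathrm{VI}(F,\Omega)$ of finding $x^*\in\Omega$ with

$$\langle F(x^*),x-x^*\rangle\ge0,\quad\forall x\in\Omega,\tag{1.3}$$

has exactly one solution. Fix parameters such that

$$\begin{gathered}1=\alpha_0>\alpha_1>\alpha_2>\cdots>0,\qquad0<\sigma'\le\sigma_n\le\sigma''<1,\qquad\mu>0,\\ \lambda_n\in(0,1),\qquad\lim_{n\to\infty}\lambda_n=0,\qquad\sum_{n=1}^\infty\lambda_n=\infty,\end{gathered}\tag{1.4}$$

and consider, from an arbitrary $x_1\in H$, the recursion

$$x_{n+1}=\alpha_nx_n+\sigma_n\sum_{i=1}^n(\alpha_{i-1}-\alpha_i)T_ix_n+(1-\alpha_n)(1-\sigma_n)\big(z_n-\lambda_n\mu F(z_n)\big).\tag{1.5}$$

Building on S. Takahashi and W. Takahashi [3] and Yamada [4], Wang, Cho, and Qin [5] proved the following result in 2010.

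**Theorem 1.1** (see [5]). *Let $\Phi_1,\ldots,\Phi_m$ satisfy (A1)–(A4), with resolvents $T_{r_1},\ldots,T_{r_m}$, and suppose that $\Omega=\bigcap_i\mathrm{Fix}(T_i)\cap\bigcap_j\mathrm{EP}(\Phi_j)\ne\emptyset$. In addition to (1.4), assume that*

$$\mu<\frac{2\eta}{\kappa^2},\qquad\sum_{n=1}^\infty|\lambda_{n+1}-\lambda_n|<\infty,\qquad\sum_{n=1}^\infty|\sigma_{n+1}-\sigma_n|<\infty.\tag{1.6}$$

*If $z_n=\sum_{j=1}^m\gamma_jT_{r_j}x_n$, where the $\gamma_j$ are positive with sum one, then (1.5) converges strongly to the solution of $\mathrm{VI}(F,\Omega)$.*

Conditions like (1.6) can now be removed by standard techniques [6, 7], and countably many equilibrium problems have been treated through their resolvents, most recently by Uba [8]. The main cost of Theorem 1.1 remains: each step requires solving $m$ new equilibrium problems (1.2).

The published methods known to us that avoid resolvents ask for something else in return. Extragradient and linesearch methods assume a Lipschitz-type condition or joint weak continuity of $\Phi$ [9–11]. Projected subgradient methods assume bounded subgradients and a form of paramonotonicity [12, 13]. The methods of Iusem and Sosa [14] and Díaz Millán [15] approximately maximize over the first variable, which is in general a nonconvex global problem.

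It is therefore natural to ask when resolvents can be dispensed with under (A1)–(A4) alone. We give a complete answer in terms of $C$.

A point $c\in C$ is a *core point* (a relative algebraic interior point) if for each $x\in C$ there is $t>0$ with $c+t(c-x)\in C$. For such a point, put

$$B=\{e\in H:\|e\|\le1,\ c+e\in C,\ c-e\in C\},\qquad|e|=\inf\{t>0:e\in tB\}.\tag{1.7}$$

Then $|\cdot|$ is a complete norm on $E=\operatorname{span}(C-C)$, and different core points give equivalent norms (see Section 2).

**Definition 1.2.** The set $C$ is *admissible* if

(G1) $C$ has a core point;

(G2) every $\|\cdot\|$-separable subset of $C$ is separable for the metric $|x-y|$.

For admissible $C$, we keep (1.5) and replace the resolvents by

$$z_n=x_n+\gamma_0(P_Cx_n-x_n)+\sum_{l=1}^n\gamma_l(P_{D_l}x_n-x_n),\qquad\gamma_l>0,\quad\sum_{l=0}^\infty\gamma_l\le1.\tag{1.8}$$

Here $P$ denotes the metric projection, and $D_l$ is a half-space produced at step $l$ from one approximate subgradient. Theorem 3.5 shows that the conclusion of Theorem 1.1 then holds for countably many bifunctions, with (A2′) in place of (A2), and without (1.6).

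Theorem 3.6 shows that admissibility cannot be weakened. On any other set, no method based on the functions $\Phi(x,\cdot)$ converges for all $\Phi$ satisfying (A1)–(A4), even weakly and even with randomization. For example, in $L^2(0,1)$ a resolvent-free method exists on the unit ball of $L^p$ for $2<p<\infty$, although this ball has empty relative interior, while none exists on the unit ball of $L^\infty$. To our knowledge, this characterization is new.

Several classical ideas enter the proofs. Our query points are chosen in the spirit of the central cutting plane method [16], and Lemma 3.2 adapts the category argument for the local boundedness of monotone operators [17]. Lemma 2.3 is a fragmentability argument in the manner of Jayne and Rogers [18] and Namioka [19]. The negative result combines the resisting oracles of Nemirovsky and Yudin [20] with a construction inspired by Stegall's work on nonseparable duals [21].

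## 2. Preliminaries

Topological terms refer to $\|\cdot\|$ unless $|\cdot|$ is mentioned. We write $U(x,r)=\{u\in C:\|u-x\|<r\}$ and, for a bifunction $\Phi$,

$$L(u)=\{z\in C:\Phi(u,z)\le0\}.\tag{2.1}$$

Under (A4), this set is closed and convex. For nonnegative $t_i$ with sum one,

$$\Big\|\sum_it_iy_i\Big\|^2=\sum_it_i\|y_i\|^2-\sum_{i<k}t_it_k\|y_i-y_k\|^2.\tag{2.2}$$

Suppose that $c$ is a core point. The convex cone generated by $C-c$ is then symmetric, so it equals $E$. Hence $B$ is a symmetric, convex, weakly compact set that absorbs every vector of $E$, and $\|e\|\le|e|$. A $|\cdot|$-Cauchy sequence converges in $H$, and because $B$ is closed it also converges for $|\cdot|$. Thus $(E,|\cdot|)$ is a Banach space with unit ball $B$. By the closed graph theorem, another core point gives an equivalent norm. The bipolar theorem gives

$$|e|=\sup\{\langle a,e\rangle:a\in H,\ |a|_*\le1\},\qquad\text{where }|a|_*=\max_{e'\in B}\langle a,e'\rangle,\tag{2.3}$$

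for all $e\in H$, with $|e|=\infty$ outside $E$.

**Lemma 2.1** (see [22]). *If $T:H\to H$ is nonexpansive, $x_n\rightharpoonup x$, and $x_n-Tx_n\to0$, then $Tx=x$.*

The next lemma is the usual Minty argument.

**Lemma 2.2.** *Let $\Phi$ satisfy (A1), (A2′), (A3), and (A4). If $\Phi(x,y)<0$, then $\Phi(x+t(y-x),x)>0$ for all small $t>0$. Moreover, $\mathrm{EP}(\Phi)=\bigcap_{u\in C}L(u)$, so $\mathrm{EP}(\Phi)$ is closed and convex.*

*Proof.* Put $x_t=x+t(y-x)$. By (A3), $\Phi(x_t,y)<0$ for small $t$. By (A1) and (A4), $0\le t\Phi(x_t,y)+(1-t)\Phi(x_t,x)$. This proves the first assertion, and hence the inclusion $\bigcap_uL(u)\subset\mathrm{EP}(\Phi)$. The reverse inclusion is (A2′). □

**Lemma 2.3.** *If $C$ is admissible, there are mappings $\pi_k:C\to C$, $k\ge1$, with the following property: for all $x\in C$ and $\varepsilon>0$, there are $k$ and $r>0$ such that*

$$|\pi_k(u)-x|\le\varepsilon,\quad\forall u\in U(x,r).\tag{2.4}$$

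*Proof.* Diameters are taken with respect to $|\cdot|$. We first show that every nonempty $X\subset C$ has a nonempty relatively open subset of diameter at most $\varepsilon$.

Suppose not. Starting from one point of $X$ and repeatedly adding pairs of points, we obtain a countable $X_0\subset X$ such that $X_0\cap U(x,1/k)$ has diameter greater than $\varepsilon$ for all $x\in X_0$ and $k\ge1$. By (G2), the closure of $X_0$ is covered by countably many closed sets $y+(\varepsilon/2)B$. By Baire's theorem, one of them contains a nonempty relatively open subset of this closure. It therefore contains some $X_0\cap U(x,1/k)$ with $x\in X_0$, a contradiction.

Now fix $m\ge1$. By transfinite induction, the assertion just proved yields an increasing well-ordered family $\{W_\xi\}$ of relatively open sets covering $C$ such that each

$$X_\xi=W_\xi\setminus\bigcup_{\zeta<\xi}W_\zeta$$

is nonempty and has diameter at most $1/m$. Choose $y_\xi\in X_\xi$. For $u\in C$ and $k\ge1$, let $\pi_{m,k}(u)=y_\xi$, where $\xi$ is the least index with $U(u,1/k)\subset W_\xi$. If there is no such index, let $\pi_{m,k}(u)=c$.

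Given $x\in X_\xi$, take $k$ with $U(x,2/k)\subset W_\xi$. For $u\in U(x,1/k)$, the set $U(u,1/k)$ lies in $W_\xi$ and contains $x$, so it lies in no earlier $W_\zeta$. Hence $|\pi_{m,k}(u)-x|=|y_\xi-x|\le1/m$. It remains to enumerate the mappings $\pi_{m,k}$. □

Suppose that $C$ has a core point, and let $d\in C$ and $\delta>0$. We call $a\in H$ a *$\delta$-cut of $\Phi$ at $d$* if either $a=0$ and $d\in\mathrm{EP}(\Phi)$, or

$$|a|_*=1,\qquad\langle a,z-d\rangle\le\delta,\quad\forall z\in L(d).\tag{2.5}$$

**Lemma 2.4.** *Let $\Phi$ satisfy (A1) and (A4), and let $d\in C\setminus\mathrm{EP}(\Phi)$. If $\varepsilon>0$ is small enough and $g$ is any $\varepsilon$-subgradient of $\Phi(d,\cdot)$ at $d$, then $g/|g|_*$ is a $\delta$-cut. In particular, $\delta$-cuts exist at every point of $C$.*

*Proof.* Extended by $+\infty$ outside $C$, the function $\Phi(d,\cdot)$ is proper, convex, and lower semicontinuous. So for every $\varepsilon>0$ it has an $\varepsilon$-subgradient at $d$, that is, a vector $g\in H$ with

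$$\Phi(d,z)\ge\langle g,z-d\rangle-\varepsilon,\quad\forall z\in C.$$

Fix $y$ with $\Phi(d,y)<0$. Then $|g|_*|y-d|\ge-\Phi(d,y)-\varepsilon$. Hence $\varepsilon\le\delta|g|_*$ for small $\varepsilon$, and (2.5) follows. □

Finally, we specify the methods to which the negative result applies.

**Definition 2.5.** A *section method* on $C$ is a rule that, at step $n$, chooses $q_n\in C$, receives the whole function $\Phi(q_n,\cdot)$, and outputs a point of $H$. Its choices may depend in any way on $C$ and on the functions received so far, but not otherwise on $\Phi$.

A *randomized section method* is a family of section methods indexed by a probability space $(\Theta,\mathbb P)$. We require that, for each $\Phi$ satisfying (A1)–(A4), the queries and outputs be random points, that is, measurable mappings $\Theta\to H$ with separable range.

Since outputs may be repeated, allowing finitely many queries per step adds nothing. The definition therefore covers subgradient, extragradient, linesearch, and bundle methods, including those that solve convex programs involving $\Phi(q_n,\cdot)$ exactly.

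## 3. Main Results

We begin by completing the description of the iteration. Let $C$ be admissible, let $\{\pi_k\}$ satisfy (2.4), and let $\Phi_1,\Phi_2,\ldots$ be bifunctions on $C$. A finite family is handled by repetition. Fix positive numbers $\delta_n\to0$. Fix also a sequence $(j_n,m_n,N_n,M_n,k_n)$ that takes every value in $\mathbb N^5$ infinitely often and satisfies $m_n\le n$.

At step $n$, the points $x_1,\ldots,x_n$ and the pairs $(d_l,a_l)$, $l<n$, are known. For $m\le n$, put

$$K_n(j,m,N)=\Big\{w\in C:\langle a_l,w-d_l\rangle+\frac1N\le\delta_l\ \text{ for all }l<n\text{ with }j_l=j,\ \|d_l-x_m\|\le\frac1N\Big\}.\tag{3.1}$$

Let $w_n$ be the projection of $c$ onto $K_n(j_n,m_n,N_n)$, or $w_n=c$ if this set is empty. Define

$$\begin{gathered}d_n=\pi_{k_n}\Big(\Big(1-\frac1{M_n}\Big)P_Cx_n+\frac1{M_n}w_n\Big),\\ a_n=\text{any }\delta_n\text{-cut of }\Phi_{j_n}\text{ at }d_n,\qquad D_n=\{x\in H:\langle a_n,x-d_n\rangle\le\delta_n\}.\end{gathered}\tag{3.2}$$

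Then compute $z_n$ by (1.8) and $x_{n+1}$ by (1.5).

We need four lemmas. The first is of a known type (compare [6, 7]) and is proved for completeness.

**Lemma 3.1.** *Let $S_0,S_1,\ldots:H\to H$ be firmly nonexpansive, and let $\gamma_l\ge0$ with $\sum_l\gamma_l\le1$. Suppose that*

$$\Omega'=\bigcap_i\mathrm{Fix}(T_i)\cap\bigcap_{\gamma_l>0}\mathrm{Fix}(S_l)\ne\emptyset.$$

*If (1.4) holds and $z_n=x_n+\sum_{l=0}^n\gamma_l(S_lx_n-x_n)$, then (1.5) converges strongly to the solution $p$ of $\mathrm{VI}(F,\Omega')$.*

*Proof.* Put $s_n=\|x_n-p\|^2$ and

$$\theta_n=(1-\alpha_n)(1-\sigma_n),\qquad\omega_{n,i}=\sigma_n(\alpha_{i-1}-\alpha_i),\qquad\varepsilon_n=\mu\theta_n\lambda_n.$$

Then $\theta_n\ge\theta:=(1-\alpha_1)(1-\sigma'')>0$, so $\varepsilon_n\to0$ and $\sum_n\varepsilon_n=\infty$. We have $x_{n+1}=v_n-\varepsilon_nF(z_n)$, where

$$v_n=\alpha_nx_n+\sum_{i=1}^n\omega_{n,i}T_ix_n+\theta_nz_n$$

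is a convex combination. Let

$$A_n=\sum_{l=0}^n\gamma_l\|x_n-S_lx_n\|^2,\qquad R_n=A_n+\sum_{i=1}^n\omega_{n,i}\|T_ix_n-z_n\|^2.$$

Firm nonexpansiveness and (2.2) give $\|z_n-p\|^2\le s_n-A_n$ and $\|z_n-x_n\|^2\le A_n$. Applying (2.2) again,

$$\|v_n-p\|^2\le s_n-\theta R_n,\qquad\|v_n-z_n\|^2\le R_n.$$

Consequently,

$$\begin{aligned}s_{n+1}&\le s_n-\theta R_n-2\varepsilon_n\langle F(z_n),z_n-p\rangle+2\varepsilon_n\|F(z_n)\|\sqrt{R_n}+\varepsilon_n^2\|F(z_n)\|^2\\&\le s_n-\frac\theta2R_n-2\varepsilon_n\langle F(z_n),z_n-p\rangle+\Big(1+\frac2\theta\Big)\varepsilon_n^2\|F(z_n)\|^2.\end{aligned}\tag{3.3}$$

We insert the three estimates

$$\begin{gathered}\langle F(z_n),z_n-p\rangle\ge\eta\|z_n-p\|^2+\langle F(p),z_n-p\rangle,\\ \|F(z_n)\|^2\le2\kappa^2\|z_n-p\|^2+2\|F(p)\|^2,\qquad\|z_n-p\|^2\ge\tfrac12s_n-R_n.\end{gathered}$$

For all large $n$, and with a constant $Q_1$, this yields

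$$s_{n+1}\le\Big(1-\frac{\eta\varepsilon_n}2\Big)s_n-\frac\theta4R_n+\varepsilon_nb_n,\qquad b_n=Q_1\varepsilon_n-2\langle F(p),z_n-p\rangle.\tag{3.4}$$

Since $\|z_n-p\|\le\sqrt{s_n}$, we have $b_n\le(\eta/4)s_n+Q_2$ for a constant $Q_2$. By induction, $\{s_n\}$ is bounded, and therefore so is $\{b_n\}$.

Suppose that $R_n\to0$ along a subsequence. Along it, $x_n-z_n\to0$, $x_n-T_ix_n\to0$ for each $i$, and $x_n-S_lx_n\to0$ whenever $\gamma_l>0$. By Lemma 2.1, the weak cluster points of $z_n$ along this subsequence lie in $\Omega'$. Hence $\limsup b_n\le0$ along it.

Fix $r>0$. We claim that, for all large $n$,

$$s_n\ge r\quad\Longrightarrow\quad s_{n+1}\le s_n-\frac{\eta r}4\varepsilon_n.\tag{3.5}$$

Otherwise (3.4) gives $(\theta/4)R_n+(\eta r/4)\varepsilon_n<\varepsilon_nb_n$ along a subsequence. Along it, $R_n\to0$ and $b_n>\eta r/4$, which is impossible.

By (3.5) and $\sum_n\varepsilon_n=\infty$, we have $s_n<r$ infinitely often. Since also $s_{n+1}\le s_n+o(1)$, it follows from (3.5) that $\limsup_ns_n\le r$. As $r$ was arbitrary, $s_n\to0$. □

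The second lemma replaces all continuity and boundedness assumptions on the bifunctions.

**Lemma 3.2.** *Let $C$ have a core point, let $\Phi$ satisfy (A1), (A2′), (A3), and (A4), and let $\bar x\in C\setminus\mathrm{EP}(\Phi)$. Then there are $z\in C$ and $r,\rho>0$ such that*

$$u\notin\mathrm{EP}(\Phi)\quad\text{and}\quad z+\rho B\subset L(u),\qquad\forall u\in U(\bar x,r).\tag{3.6}$$

*Proof.* Choose $y\in C$ with $\Phi(\bar x,y)<0$. For $e\in B$ and $s,i,N\in\mathbb N$, put

$$y_s(e)=\Big(1-\frac1s\Big)y+\frac{c+e}s,\qquad z_{s,i}(e)=\Big(1-\frac1i\Big)\bar x+\frac{y_s(e)}i,\qquad Z_N=\bigcap_{u\in U(\bar x,1/N)}L(u).$$

Fix $e\in B$. By convexity, $\Phi(\bar x,y_s(e))<0$ for some $s$. By Lemma 2.2, $\Phi(z_{s,i}(e),\bar x)>0$ for some $i$. By lower semicontinuity, there is $N$ such that $\Phi(z_{s,i}(e),u)>0$ for all $u\in U(\bar x,1/N)$. Then (A2′) gives $z_{s,i}(e)\in Z_N$.

Thus the countably many $|\cdot|$-closed sets $\{e\in B:z_{s,i}(e)\in Z_N\}$ cover $B$. By Baire's theorem, one of them contains a ball of $E$. Since $z_{s,i}(e)=z_{s,i}(0)+e/(si)$, the corresponding $Z_N$ contains a set $z+\rho B$. Finally, $\mathrm{EP}(\Phi)$ is closed, so we may take $r\le1/N$ such that $U(\bar x,r)$ misses it. □

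The remaining two lemmas prepare the negative result. Let $\{\ell_i\}$ be an indexed family of continuous convex functions on $H$ whose supremum $f$ is finite on $C$. For $x\in C$, let $A(x)=\{i:\ell_i(x)=f(x)\}$. Call $x$ *regular* if $A(x)$ is finite and nonempty and $\sup_{i\notin A(x)}\ell_i(x)<f(x)$. The *bifunction of the family* is

$$\Phi(x,y)=\begin{cases}\max_{i\in A(x)}\ell_i(y)-f(x),&\text{if }x\text{ is regular},\\ f(y)-f(x),&\text{otherwise}.\end{cases}\tag{3.7}$$

**Lemma 3.3.** *The bifunction (3.7) satisfies (A1)–(A4), and $\mathrm{EP}(\Phi)$ is the set of minimizers of $f$ on $C$.*

*Proof.* Conditions (A1) and (A4) are clear. We always have

$$\Phi(x,y)\le f(y)-f(x).\tag{3.8}$$

This gives (A2) and shows that every solution minimizes $f$. If $x$ is not regular, then (A3) at $x$ follows from (3.8) and the lower semicontinuity of $f$. Such an $x$ is a solution whenever it is a minimizer.

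Let $x$ be regular, let $z\in C$, and put $x_t=x+t(z-x)$. For small $t>0$,

$$\sup_{i\notin A(x)}\ell_i(x_t)\le(1-t)\sup_{i\notin A(x)}\ell_i(x)+tf(z)<\min_{i\in A(x)}\ell_i(x_t).$$

So $x_t$ is regular, $A(x_t)\subset A(x)$, and $f(x_t)=\max_{i\in A(x)}\ell_i(x_t)\to f(x)$. This proves (A3) at $x$. Convexity also gives $f(x_t)\le f(x)+t\Phi(x,z)$. Hence, if $x$ is a minimizer, then $\Phi(x,z)\ge0$ for every $z\in C$. □

**Lemma 3.4.** *Suppose that $C$ is not admissible, that $0\in C$, and that $0$ is a core point if $C$ has one. Let $\varepsilon_k,\nu_k\in(0,1/2)$. Suppose that random points $q_1,q_2,\ldots$ of $C$ are presented one at a time. Then each $q_k$ can be answered, before $q_{k+1}$ is presented, with a nonrandom continuous affine function $\varphi_k$ on $H$ in such a way that:*

(1) *$\sup_k\varphi_k(x)<\infty$ for each $x\in C$;*

(2) *for each $k$, with probability at least $1-\varepsilon_k$, we have $\varphi_k(q_k)\ge-\nu_k$ and $\varphi_k(q_j)\le\nu_k$ for all $j\le k$;*

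(3) *there is $p\in C$ with $\|p\|\le1$ and $\varphi_k(p)\le-1/4$ for all $k$.*

*Proof.* *Case 1: (G1) fails.* Given $q_k$, choose $R$ such that $A=\{\|q_k\|\le R\}$ has probability at least $1-\varepsilon_k/2$. Put $q'=\mathbf 1_Aq_k$ and $\bar q=\mathbb Eq'\in C$. Since $\bar q$ is not a core point, there is $y_k\in C$ such that $\bar q+t(\bar q-y_k)\notin C$ for all $t>0$. Put

$$\beta_k=\frac{2^{-k}}{1+\|y_k\|},\qquad\tau_k=\frac{\varepsilon_k\nu_k}2.$$

Separating $\bar q+\beta_k\tau_k(\bar q-y_k)$ from $C$, we find $a\in H$ with

$$0\le\sup_{x\in C}\langle a,x-\bar q\rangle<\beta_k\tau_k\langle a,\bar q-y_k\rangle.$$

Scale $a$ so that $\langle a,\bar q-y_k\rangle=1/\beta_k$, and set $\varphi_k=\langle a,\cdot-\bar q\rangle$. Then

$$\varphi_k\le\tau_k\ \text{on }C,\qquad\varphi_k(y_k)=-\frac1{\beta_k},\qquad\mathbb E\varphi_k(q')=0.\tag{3.9}$$

Markov's inequality, applied to $\tau_k-\varphi_k(q')\ge0$, gives $\mathbb P(\varphi_k(q')<-\nu_k)\le\varepsilon_k/2$. This proves (1) and (2).

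For (3), let $p=\sum_k\beta_ky_k$. Then $\|p\|\le1$. Since $0\in C$ and $\sum_k\beta_k\le1$, for each $k$ we can write $p=\beta_ky_k+(1-\beta_k)p_k$ with $p_k\in C$. Hence $p\in C$ and $\varphi_k(p)\le-1+\tau_k\le-1/4$.

*Case 2: (G1) holds with $c=0$, and (G2) fails.* There is a closed separable subspace $H_0$ of $H$ such that $E\cap H_0$ is not $|\cdot|$-separable. Put $X_0=B\cap H_0$. Call a subset of $X_0$ *small* if it is contained in $Y+\frac14B$ for some $|\cdot|$-separable $Y\subset E$. Countable unions of small sets are small.

The set $X_0$ is not small. Otherwise it would be covered by countably many $|\cdot|$-balls of radius $1/3$. It would then have a countable subset within $|\cdot|$-distance $2/3$ of each of its points, contrary to Riesz's lemma in the nonseparable space $E\cap H_0$.

Suppose that a nonsmall set $X_{k-1}\subset X_0$ has been chosen and $q_k$ is presented. By (2.3), $|\cdot|$ is lower semicontinuous on $H$, so each $|q_j|$ is measurable. Choose $R$ such that

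$$A=\{|q_j|\le R\text{ for all }j\le k\}$$

has probability at least $1-\varepsilon_k/2$. The $\sigma$-algebra generated by $q_1,\ldots,q_k$ is countably generated, so the corresponding space $L^2$ is separable. Define

$$\Lambda:(L^2)^k\to H,\qquad\Lambda(g_1,\ldots,g_k)=\sum_{j=1}^k\mathbb E[g_j\mathbf 1_Aq_j].\tag{3.10}$$

By (2.3), $\Lambda$ is a bounded operator into $(E,|\cdot|)$. Its range $Y$ is therefore $|\cdot|$-separable, and $X'=X_{k-1}\setminus(Y+\frac14B)$ is not small.

Choose $s>0$ with $(s\nu_k)^{-2}\le\varepsilon_k/2$, and let $Z$ be the image under $\Lambda$ of the closed ball of radius $s$. The set $Z+\frac14B$ is symmetric, convex, and weakly compact in $H$, and it misses $X'$. Thus, for each $x\in X'$, there is $a\in H$ with

$$\langle a,x\rangle<-s\Big(\sum_{j=1}^k\mathbb E\big[\mathbf 1_A\langle a,q_j\rangle^2\big]\Big)^{1/2}-\frac14|a|_*.$$

Since $x\in B$, we have $\langle a,x\rangle\ge-|a|_*$. So $|a|_*>0$, and after scaling we obtain $\langle a,x\rangle<-1/4$ and

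$$|a|_*=1,\qquad\sum_{j=1}^k\mathbb E\big[\mathbf 1_A\langle a,q_j\rangle^2\big]\le s^{-2}.\tag{3.11}$$

Hence the open half-spaces $\{\langle a,\cdot\rangle<-1/4\}$, with $a$ satisfying (3.11), cover $X'$. As $X'\subset H_0$ is separable, countably many of them suffice. One of these meets $X'$ in a nonsmall set $X_k$. For the corresponding $a$, put $\varphi_k=\langle a,\cdot\rangle$.

Now (1) holds because $\varphi_k(x)\le|x|$, and (2) follows from (3.11) and Chebyshev's inequality. The weakly compact sets $\{x\in B:\varphi_i(x)\le-1/4,\ i\le k\}$ decrease with $k$ and contain $X_k\ne\emptyset$. Any point $p$ of their intersection satisfies (3). □

We now come to the two main theorems.

**Theorem 3.5.** *Let $C$ be admissible, and let $\Phi_1,\Phi_2,\ldots:C\times C\to\mathbb R$ satisfy (A1), (A2′), (A3), and (A4). Let $T_1,T_2,\ldots:H\to H$ be nonexpansive, and let $F:H\to H$ be Lipschitzian and strongly monotone. Assume (1.4) and*

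$$\Omega=\bigcap_{i=1}^\infty\mathrm{Fix}(T_i)\cap\bigcap_{j=1}^\infty\mathrm{EP}(\Phi_j)\ne\emptyset.\tag{3.12}$$

*Then every sequence $\{x_n\}$ generated by (1.5), (1.8), and (3.2) converges strongly to the unique solution of $\mathrm{VI}(F,\Omega)$.*

*Proof.* The iteration is well defined by Lemma 2.4. Fix one run of it, and regard the resulting sets $D_l$ as a given family. By Lemma 2.2 and (2.5), $\mathrm{EP}(\Phi_{j_l})\subset D_l$. Hence

$$\Omega\subset\Omega':=\bigcap_i\mathrm{Fix}(T_i)\cap C\cap\bigcap_lD_l.$$

Lemma 3.1, with $S_0=P_C$ and $S_l=P_{D_l}$, shows that $x_n\to\bar x$, where $\bar x$ solves $\mathrm{VI}(F,\Omega')$. It suffices to prove that $\bar x\in\Omega$, since $\bar x$ then solves $\mathrm{VI}(F,\Omega)$.

Suppose that $\bar x\notin\mathrm{EP}(\Phi_j)$ for some $j$. Take $z,r,\rho$ from Lemma 3.2 for $\Phi_j$. Choose $N$, and then $m$, such that

$$\frac1N\le\rho,\qquad\frac2N\le r,\qquad\|x_m-\bar x\|\le\frac1{3N}.$$

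If $j_l=j$ and $\|d_l-x_m\|\le1/N$, then $d_l\in U(\bar x,r)$. By (3.6), the cut $a_l$ satisfies (2.5), and

$$|a_l|_*=1,\qquad\langle a_l,z-d_l\rangle+\frac1N\le\delta_l.\tag{3.13}$$

Thus $z$ belongs to all of the decreasing closed convex sets $K_n(j,m,N)$, $n\ge m$.

Let $w_n'$ be the projection of $c$ onto $K_n(j,m,N)$. The numbers $\|w_n'-c\|$ are nondecreasing and bounded, and

$$\|w_{n'}'-w_n'\|^2\le\|w_{n'}'-c\|^2-\|w_n'-c\|^2,\quad\forall n'\ge n.$$

So $w_n'\to\bar w$ for some $\bar w\in\bigcap_nK_n(j,m,N)$. Choose $M$ with $\|\bar w-\bar x\|/M\le1/(3N)$, and put

$$\bar u=\Big(1-\frac1M\Big)\bar x+\frac1M\bar w\in C.$$

Let $k$ be given by (2.4) for the point $\bar u$ and $\varepsilon=1/(3NM)$.

Consider the infinitely many $n$ with $(j_n,m_n,N_n,M_n,k_n)=(j,m,N,M,k)$. For these $n$ we have $w_n=w_n'$, so the argument of $\pi_k$ in (3.2) tends to $\bar u$. For all large such $n$, it follows that

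$$|d_n-\bar u|\le\frac1{3NM},\qquad\|d_n-x_m\|\le\|d_n-\bar u\|+\|\bar u-\bar x\|+\|\bar x-x_m\|\le\frac1N.\tag{3.14}$$

Hence $|a_n|_*=1$, and the $n$th cut occurs in the definition of $K_{n+1}(j,m,N)$. Since $\bar w\in K_{n+1}(j,m,N)$ and $\bar x\in D_n$,

$$\langle a_n,\bar w-d_n\rangle+\frac1N\le\delta_n,\qquad\langle a_n,\bar x-d_n\rangle\le\delta_n.$$

Combining these with weights $1/M$ and $1-1/M$, and using (3.14), we get

$$\delta_n\ge\langle a_n,\bar u-d_n\rangle+\frac1{NM}\ge\frac1{NM}-|\bar u-d_n|\ge\frac2{3NM}.\tag{3.15}$$

This contradicts $\delta_n\to0$. Therefore $\bar x\in\Omega$. □

**Theorem 3.6.** *Suppose that $C$ is not admissible. For every randomized section method on $C$ and every $\varepsilon\in(0,1)$, there is a bifunction $\Phi$ satisfying (A1)–(A4) such that $\mathrm{EP}(\Phi)$ is a single point and the outputs converge weakly to this point with probability at most $\varepsilon$. In particular, every deterministic section method fails for some such $\Phi$.*

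*Proof.* After a translation, Lemma 3.4 applies with $\varepsilon_k=2^{-k}\varepsilon$ and $\nu_k=4^{-k-1}$. Put $\ell_0(x)=\|x\|-2$. Given $\ell_0,\ldots,\ell_{k-1}$, let $\Phi^{k-1}$ be the bifunction of this finite family. Let $q_k$ be the $k$th query of the method when it is run on $\Phi^{k-1}$. Answer $q_k$ with $\varphi_k$ as in Lemma 3.4, and put $\ell_k=\varphi_k+2\nu_k$.

The function $f_0=\sup_{k\ge0}\ell_k$ is finite and convex on $C$, and $f_0(p)\le-1/8$. A singleton is admissible, so $C$ contains a point other than $p$. By convexity, there is a nondegenerate segment $J\subset C$ on which $f_0\le-1/10$. For $u\in J$, put

$$g_u(x)=\frac1{50}\|x-u\|-\frac1{10},$$

and let $\Phi_u$ be the bifunction of the family $\{g_u,\ell_0,\ell_1,\ldots\}$. The only minimizer of $\max\{f_0,g_u\}$ on $C$ is $u$. By Lemma 3.3, $\Phi_u$ satisfies (A1)–(A4) and $\mathrm{EP}(\Phi_u)=\{u\}$.

Since $\ell_0(u)<0$, we have $\|u\|<2$. Considering $\|x\|\le3$ and $\|x\|>3$ separately, we obtain

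$$g_u(x)<\max\{0,\ell_0(x)\},\quad\forall x\in H.\tag{3.16}$$

Let $G$ be the event that the inequalities in Lemma 3.4(2) hold for all $k$. Then $\mathbb P(G)\ge1-\varepsilon$, and on $G$,

$$\ell_j(q_j)\ge\nu_j>0,\qquad\sup_{k>j}\ell_k(q_j)\le3\nu_{j+1}=\frac34\nu_j,\quad\forall j\ge1.\tag{3.17}$$

By (3.16) and (3.17), on $G$ the point $q_j$ is regular for each of the families defining $\Phi_u$, $u\in J$, and $\Phi^k$, $k\ge j$. Its set of active indices is the same subset of $\{0,\ldots,j\}$ for all of them. Thus, on $G$,

$$\Phi_u(q_j,\cdot)=\Phi^k(q_j,\cdot)=\Phi^j(q_j,\cdot),\quad\forall u\in J,\ k\ge j.\tag{3.18}$$

We claim that, on $G$, the first $j$ queries are $q_1,\ldots,q_j$ whenever the method is run on some $\Phi_u$ or on some $\Phi^k$ with $k\ge j-1$. This is clear for $j=1$. If it holds for $j$, then by (3.18) the runs on $\Phi_u$ and on $\Phi^k$, $k\ge j$, receive the same first $j$ answers as the run on $\Phi^j$. Their next query is therefore $q_{j+1}$, which proves the claim.

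It follows that, on $G$, the sequence of outputs for $\Phi_u$ does not depend on $u$. Let $G_u$ be the event that these outputs converge weakly to $u$. It is measurable because the outputs lie in a separable subspace. The uncountably many events $G\cap G_u$, $u\in J$, are pairwise disjoint, so one of them has probability zero. For this $u$, we have $\mathbb P(G_u)\le\varepsilon$. □

Together, the two theorems give the announced characterization.

**Corollary 3.7.** *For a nonempty closed convex subset $C$ of a real Hilbert space, the following are equivalent.*

(a) *$C$ is admissible.*

(b) *Some deterministic section method converges strongly to a point of $\mathrm{EP}(\Phi)$ for every $\Phi$ that satisfies (A1), (A2′), (A3), (A4) and has a solution.*

(c) *There are $\varepsilon>0$ and a randomized section method whose outputs converge weakly to the solution with probability at least $\varepsilon$, for every $\Phi$ that satisfies (A1)–(A4) and has exactly one solution.*

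*Proof.* For (a)⇒(b), apply Theorem 3.5 with $T_i=F=I$ and $\Phi_j=\Phi$. Whether a vector is a $\delta$-cut at $d$ depends only on $\Phi(d,\cdot)$, so any fixed rule for selecting cuts gives a section method. The implication (b)⇒(c) is trivial, and (c)⇒(a) follows from Theorem 3.6. □

**Corollary 3.8.** (1) *If $H$ is separable, the conditions of Corollary 3.7 hold if and only if $C$ is the image, under a continuous affine mapping, of a convex set with nonempty interior in a separable Banach space.*

(2) *For $2\le p\le\infty$, they hold for the unit ball of $L^p(0,1)$ in $L^2(0,1)$ if and only if $p<\infty$. They hold for the unit ball of $\ell^1(\Gamma)$ in $\ell^2(\Gamma)$, for every set $\Gamma$.*

(3) *In $\ell^2$, they fail for the cube $\{x:|x_n|\le2^{-n}\text{ for all }n\}$, for the positive cone, and for the simplex $\{x\ge0:\sum_nx_n\le1\}$.*

*Proof.* (1) If $C$ is admissible, then $E$ is a separable Banach space and $C-c$ contains its unit ball. Conversely, suppose that $C$ is such an image. The image $c$ of an interior point is a core point. The linear part of the mapping sends a small ball into $B$, so it is continuous into $(E,|\cdot|)$. Hence $C$ is $|\cdot|$-separable.

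(2) Here we may take $c=0$, so that $B=C$. Thus $E=L^p$ or $E=\ell^1(\Gamma)$, respectively. The space $L^p(0,1)$ is separable exactly when $p<\infty$. A separable subset of $\ell^2(\Gamma)$ is supported on a countable set of coordinates.

(3) For the cube, $E$ is isometric to $\ell^\infty$, so (G2) fails. Let $c$ be a point of the cone or of the simplex. Choose $n_1<n_2<\cdots$ with $c_{n_k}\le4^{-k}$. Let $x$ have coordinates $2^{-k}$ at $n_k$ and zero elsewhere. Then $x\in C$, and $c+t(c-x)$ has a negative coordinate for every $t>0$. So (G1) fails. □

**Remark 3.9.** (1) Taking $S_l=T_{r_l}$ in Lemma 3.1 recovers Theorem 1.1 on every $C$, without (1.6), since the first $m$ steps play no role in the proof. Resolvents of further monotone bifunctions, on arbitrary closed convex sets, may also be included among the $T_i$ in Theorem 3.5.

(2) Theorem 3.6 shows that, on a nonadmissible set, a resolvent-free method must assume something beyond (A1)–(A4), as the methods in [9–13] do. Theorem 3.5 does not replace those results on such sets.

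(3) No rate of convergence is claimed. The iteration stores all cuts and projects onto intersections of $C$ with finitely many half-spaces. Lemma 2.3 is nonconstructive in general. If $H$ is separable, however, the $\pi_k$ may be taken to be constant mappings whose values are $|\cdot|$-dense in $C$, and the points $w_n$ are then not needed.

## 4. Application

We apply Theorem 3.5 to the multiobjective fractional problem

$$\min_{x\in C}\ \big(h_1(x),h_2(x),\ldots\big),\qquad h_j=\frac{f_j}{g_j}.\tag{4.1}$$

Here $C$ is admissible, each $f_j:C\to[0,\infty)$ is convex and lower semicontinuous, and each $g_j:C\to(0,\infty)$ is concave and upper semicontinuous. As in [5, Section 4], where two convex objectives are considered, we seek a common minimizer. We assume that the set $\Omega$ of common minimizers is nonempty. The objectives $h_j$ need not be convex or continuous.

Following Dinkelbach's parametrization [23], define

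$$\Phi_j(x,y)=f_j(y)-h_j(x)g_j(y)=g_j(y)\big(h_j(y)-h_j(x)\big).\tag{4.2}$$

The first expression gives (A4). The second gives (A1) and (A2′), and shows that $\mathrm{EP}(\Phi_j)$ is the set of minimizers of $h_j$. A finite lower semicontinuous convex function is continuous on segments. Hence $h_j$ is continuous on segments, and (A3) holds.

With $T_i=F=I$ and $z_n$ given by (1.8) and (3.2), the recursion (1.5) becomes

$$x_{n+1}=\big(\alpha_n+(1-\alpha_n)\sigma_n\big)x_n+(1-\alpha_n)(1-\sigma_n)(1-\lambda_n\mu)z_n.\tag{4.3}$$

By Theorem 3.5, it converges strongly to the common minimizer of least norm. Step $n$ requires one approximate subgradient of the convex function $f_{j_n}-h_{j_n}(d_n)g_{j_n}$ at $d_n$.

For instance, let $C$ be the unit ball of $L^p(0,1)$ in $L^2(0,1)$, with $2<p<\infty$. Then $|\cdot|_*$ is the norm of $L^{p/(p-1)}$. We may take $\pi_k$ to be averaging over the dyadic intervals of length $2^{-k}$. This mapping sends $C$ into itself and is continuous from $L^2$ to $L^p$, and $\pi_kx\to x$ in $L^p$ for each $x\in C$. Thus (2.4) holds.
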